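\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\medskip}

\begin{document}

\title{The limits of non-obvious manipulability\\ in dynamic school choice with tenure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study obvious manipulations in the model of Amieva, Bonifacio, and Neme, where teachers with tenure and substitutable preferences are assigned to $m$ schools over time. We start from an empty matching and let each teacher work at no more than $k$ schools. A dynamically stable mechanism that is not obviously dynamically manipulable exists for all careers, quotas, and priorities if and only if $k\geq m-1$. For every smaller $k$, an example with eight teachers and four periods makes every dynamically stable-dominating mechanism obviously dynamically manipulable, in contrast with static problems. For $m\geq3$ and any $k$, a second example does the same for every efficient dynamically stable-dominating mechanism under priorities that are lexicographic by tenure. This corrects a theorem of those authors. Finally, when $k=1$, Tenure-Respecting Deferred Acceptance has no obvious dynamic manipulation in any environment with at most three periods, whereas with four periods deciding whether it has none is $\Pi_2^p$-complete. Hence, unless $\mathrm{NP}=\mathrm{coNP}$, no efficiently checkable forbidden pattern characterizes its immunity.
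\end{abstract}

\section{Introduction}\label{intro}

Many mechanisms used in two-sided matching can be manipulated, and a growing literature asks whether their manipulations are at least hard to notice. \cite{troyan2020} call a misreport \emph{obvious} if it improves the worst or the best outcome that an agent can receive as the reports of the others vary. In static problems, stability is a reliable protection against such misreports. A mechanism is \emph{stable-dominating} if its outcome is always individually rational and weakly Pareto-dominates a stable matching. No such mechanism is obviously manipulable in school choice \citep{troyan2020}. The same is true with substitutable preferences in many-to-one problems \citep{arribillaga2025} and in many-to-many problems \citep{arribillaga2026}, provided that each pair of agents can sign only one contract.

In this paper, we ask how much of this protection survives when teachers are assigned to schools over time and cannot be dismissed. We use the model of \cite{amieva2024}, a many-to-many extension of \cite{pereyra2013}. Teachers enter and retire, and each reports a preference over sets of schools when she enters. A matching is \emph{dynamically stable} if no continuing teacher is made worse off, no desired position is vacant, and priorities are overridden only by tenure. The Tenure-Respecting Deferred Acceptance ($TRDA$) mechanism selects the best such matching for the teachers. The $TREADA$ mechanism improves on it by the method of \cite{kesten2010}.

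It is known that tenure creates incentives to misreport. With one position per teacher, \cite{pereyra2013} obtains dynamic strategy-proofness only after restricting priorities to be \emph{lexicographic by tenure}, so that employed teachers precede entrants at every school. In a related model of day care assignment, \cite{kennes2014} show that no mechanism is both stable and strategy-proof. The closest work to ours is Section 5 of \cite{amieva2024}, which introduces \emph{obvious dynamic manipulations}. Their Theorem 6 states that, under priorities that are lexicographic by tenure, neither $TREADA$ nor any other dynamically stable-dominating mechanism admits one. Their Example 2 is meant to show that $TRDA$ needs this restriction. Three questions arise. Can some other mechanism dispense with the restriction? Is the restriction enough for efficient mechanisms? What is the weakest restriction that works?

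The answer to the first question depends on teachers' workloads. Suppose that there are $m$ schools, that nobody is employed initially, and that a teacher can work at no more than $k$ schools. We show that dynamic stability and non-obvious manipulability are compatible for all careers, quotas, and priorities exactly when $k\geq m-1$. For $k=m$, the preference domain of \cite{amieva2024}, every dynamically stable mechanism is immune, with no restriction on priorities; their Example 2 overlooks a worse outcome of the misreport. For every $k\leq m-2$, one small example defeats \emph{all} dynamically stable-dominating mechanisms, even those that know the future. In particular, the theorem of \cite{troyan2020} fails under tenure with three schools and one position per teacher.

The answer to the second question is negative. For $m\geq3$ and any $k$, we give an example with three teachers, two periods, and priorities that are lexicographic by tenure, in which $TREADA$ with full consent and every efficient dynamically stable-dominating mechanism have an obvious dynamic manipulation. In both examples, the teacher declares acceptable a school that she does not want and that cannot refuse her. \cite{arribillaga2026} use a misreport of this form in a static model, where an efficient mechanism replaces the unwanted contract by a better one with the same hospital. Here there are no contractual terms. The teacher occupies the unwanted position, and this prevents a rival from acquiring tenure.

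For the third question, one might hope for an acyclicity condition like those of \cite{ergin2002} and \cite{romero2021}. We prove a lower bound that excludes this unless $\mathrm{NP}=\mathrm{coNP}$. When $k=1$, $TRDA$ is immune in every environment with at most three periods. With four periods and unit quotas, deciding whether it is immune is complete for $\Pi_2^p$, the second level of the polynomial hierarchy.

We proceed as follows. Section \ref{prelim} sets up the model. Section \ref{threshold} establishes the workload threshold, Section \ref{efficiency} deals with efficient mechanisms, and Section \ref{complexity} gives the complexity result. Section \ref{final} closes with some remarks. The proofs are collected in Appendix \ref{proofs}.

\section{Preliminaries}\label{prelim}

An \textbf{environment} consists of periods $1,\dots,T$, a set $S$ of $m$ schools, and a finite set $I$ of teachers. Each school $s$ has a quota $q_s\geq1$ and a strict priority $>_s$ over $I$, the same in all periods. We say that $j$ \textbf{outranks} $\ell$ at $s$ if $j>_s\ell$. Each teacher $j$ is present during an interval of periods, her \textbf{career}, which begins in period $e_j$. A \textbf{matching} $\mu^t$ for period $t$ gives each teacher $j$ who is present a set $\mu^t(j)\subseteq S$, in such a way that the set $\mu^t(s)$ of teachers who hold $s$ has at most $q_s$ members. A \textbf{history} is a sequence $\mu=(\mu^1,\dots,\mu^T)$ of matchings. Throughout, $\mu^0$ is the empty matching. The members of $\mu^t(s)\setminus\mu^{t-1}(s)$ are the \textbf{newcomers} to $s$ in period $t$.

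Teacher $j$ reports a strict preference $\succ_j$ over subsets of $S$, and $C_j(X)$ denotes her best subset of $X$. The preference is \textbf{substitutable} if $s\in C_j(X)$ and $s\in Y\subseteq X$ imply $s\in C_j(Y)$. In that case $C_j$ is path-independent: $C_j(X\cup Y)=C_j(C_j(X)\cup Y)$. For $1\leq k\leq m$, let $\mathcal D_k$ be the set of substitutable preferences with $|C_j(X)|\leq k$ for each $X$. Thus $\mathcal D_1$ corresponds to \cite{pereyra2013} and $\mathcal D_m$ to \cite{amieva2024}.

Two kinds of reports appear often. A teacher \textbf{lists} $s_1,\dots,s_p$ if she ranks $\{s_1\},\dots,\{s_p\},\emptyset$ in this order and above all other sets. She has \textbf{fixed demand} $B$ if $C_j(X)=X\cap B$ for each $X$. Lists belong to $\mathcal D_1$, and a fixed demand $B$ belongs to $\mathcal D_k$ when $|B|\leq k$. A list with at most one school is a fixed demand.

A set $X$ is \textbf{individually rational} for $j$ if $C_j(X)=X$, and a matching is individually rational if all the sets it assigns are. At such a set $X$, teacher $j$ \textbf{desires} the schools in
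$$D_j(X)=\{s\in S\setminus X: s\in C_j(X\cup\{s\})\}.$$
Following \cite{blair1988}, we write $Y\succeq_j^B X$ if $C_j(X\cup Y)=Y$. This implies $Y\succeq_j X$. The next definition is that of \cite{amieva2024}, with non-wastefulness and the absence of justified claims merged into one condition.

\begin{definition}
A matching $\mu^t$ is \textbf{dynamically stable} given $\mu^{t-1}$ if it is individually rational and
\begin{enumerate}
\item[(R)] $\mu^t(j)\succeq_j^B\mu^{t-1}(j)$ for each teacher $j$ present in both periods, and
\item[(N)] whenever a teacher $j$ desires a school $s$ at $\mu^t$, the school is full and every newcomer to $s$ outranks $j$.
\end{enumerate}
\end{definition}

A history is dynamically stable if each $\mu^t$ is dynamically stable given $\mu^{t-1}$. It is \textbf{dynamically stable-dominating} if each $\mu^t$ is individually rational and there is a matching $\lambda^t$, dynamically stable given $\mu^{t-1}$, with $\mu^t(j)\succeq_j\lambda^t(j)$ for each $j$ present. It is \textbf{efficient} if in no period there is a matching $\nu\neq\mu^t$ with $\nu(j)\succeq^B_j\mu^t(j)$ for each $j$ present.

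Given an environment, a \textbf{mechanism} on $\mathcal D_k$ is a function $\varphi$ that assigns a history to each profile $\succ\ \in\mathcal D_k^I$. We write $\varphi_i^t(\succ)$ for the set that $i$ receives in period $t$. A mechanism has one of the three properties above if all its histories do. The mechanisms of \cite{amieva2024}, which see only the current problem, are special cases.

The \textbf{derived priority} $\gg_s^t$ places the members of $\mu^{t-1}(s)$ above all other teachers and otherwise agrees with $>_s$. In each period, the $\boldsymbol{TRDA}$ mechanism runs deferred acceptance with these priorities. At each step, every teacher proposes to her choice among the schools that have not rejected her, and every school $s$ rejects all but its top $q_s$ proposers. The run ends when there are no rejections.

The \textbf{option set} of a report $\succ_i$ in a period $t$ of $i$'s career is
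$$O^t(\succ_i)=\{\varphi_i^t(\succ_i,\succ_{-i}):\ \succ_{-i}\ \in\mathcal D_k^{I\setminus\{i\}}\}.$$
All other reports vary, including those of teachers who have retired, and the whole history varies with them.\footnote{This is how option sets are computed in Example 2 of \cite{amieva2024}, although their notation suppresses the previous matching. If $\mu^{t-1}$ were held fixed, the question would be a static one.}

\begin{definition}
A report $\succ_i'\ \in\mathcal D_k$ is an \textbf{obvious dynamic manipulation} at $\succ_i\ \in\mathcal D_k$ if, for some $t$, the worst element of $O^t(\succ_i')$ is strictly better than the worst element of $O^t(\succ_i)$, or the best element of $O^t(\succ'_i)$ is strictly better than the best element of $O^t(\succ_i)$. All comparisons use $\succ_i$. A mechanism with no such manipulation is \textbf{not obviously dynamically manipulable (NOM)}.
\end{definition}

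Either inequality implies that the misreport is profitable in period $t$ at some profile, so we do not require this separately.

\section{The workload threshold}\label{threshold}

In a static problem, the worst case for a teacher is easy to reproduce. If each rival asks only for what she received in that case, the teacher stays out of the schools she desired, whatever she reports \citep{arribillaga2025}. Over time this device breaks down. Keeping a teacher out may require her rivals to move at particular dates, and she may be able to obstruct one of the moves.

\begin{example}\label{ex1}
There are four periods and three schools $a,b,o$, each with quota one. Let $k=1$. Careers and priorities are as follows, where the dots are arbitrary and the row of lists gives one particular profile of reports.
\begin{center}
\begin{tabular}{l|cccccccc}
 & $i$ & $j_1$ & $j_2$ & $j_3$ & $j_4$ & $j_5$ & $j_6$ & $j_7$\\ \hline
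career & 1--4 & 1 & 1--2 & 1--2 & 2--3 & 3--4 & 4 & 3--4\\
list & $a,b$ & $o$ & $o,a$ & $b$ & $a$ & $a,b$ & $b$ & none
\end{tabular}
\end{center}
$$>_a:\ j_2,j_5,j_4,i,\dots\qquad >_b:\ j_3,j_5,j_6,i,\dots\qquad >_o:\ i,\dots,j_1,j_2.$$
At this profile there is only one dynamically stable-dominating history:
\begin{equation}\label{table}
\begin{array}{c|cccc}
 & t=1 & t=2 & t=3 & t=4\\ \hline
a & j_2 & j_4 & j_4 & j_5\\
b & j_3 & j_3 & j_5 & j_6\\
o & j_1 & j_2 & \emptyset & \emptyset
\end{array}
\end{equation}
Teacher $i$ is never employed. The key event is the move of $j_2$ to $o$. It gives $j_4$ tenure at $a$, so that $j_5$ must wait at $b$ although she prefers $a$.

Suppose instead that $i$ lists $a,b,o$, and let the others report anything. If $i$ never obtains $a$ or $b$, she occupies $o$ throughout. Then $j_2$ and $j_3$ fill $a$ and $b$ until they retire, and $j_4$ has no tenure in period $3$. To keep $i$ out in that period, $j_5$ must take $b$ and leave $a$ to $j_4$, whom she outranks. So $j_5$ prefers $b$ to $a$, and in period $4$ nobody can keep $i$ out of $a$. The misreport therefore guarantees $a$ or $b$ in period $4$. \hfill$\Diamond$
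\end{example}

The example needs two schools that no rival can fill simultaneously and a third that the teacher can occupy. The following theorem shows that this count is exact.

\begin{theorem}\label{t1}
Let $1\leq k\leq m$ and consider mechanisms on $\mathcal D_k$.
\begin{enumerate}[(i)]
\item If $k=m$, every dynamically stable mechanism is NOM in every environment.
\item If $k=m-1$, the $TRDA$ mechanism is NOM in every environment.
\item If $k\leq m-2$, there is an environment with $m$ schools, eight teachers, and four periods in which no dynamically stable-dominating mechanism is NOM.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{proofs}.
\end{proof}

By part (i), dynamically stable mechanisms need no condition on priorities when all substitutable preferences are allowed.\footnote{Example 2 of \cite{amieva2024} has a non-empty initial matching, but it can be checked directly. In their notation, give $i_1$ the fixed demand $\{s_1,s_2\}$, give $i_3$ the fixed demand $\{s_1,s_3\}$, and let $i_2$ and $i_5$ list only $s_4$. These reports are compatible with the initial matching, and they leave $i_4$ unassigned in both periods whatever she reports. So the worst outcome of her misreport is not $s_4$, and her worst case does not improve.} Part (iii) does not depend on evaluating one period at a time. Suppose that $i$ receives utility $0$ when unassigned, $-\varepsilon$ at $o$, and at least $1$ at each acceptable school, and that she discounts by $\delta\in(0,1]$. Her worst lifetime payoff is $0$ when she is truthful and at least $\delta^3-3\varepsilon$ when she misreports, which is positive for small $\varepsilon$.

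\section{Obvious manipulations beyond the class of dynamically stable mechanisms}\label{efficiency}

In Example \ref{ex1}, some entrants outrank $i$. We now exclude this. Priorities \textbf{respect seniority} if $e_j<e_\ell$ implies $j>_s\ell$ for each $s$. Priorities are \textbf{lexicographic by tenure} along a history if, among the teachers present in any period, those employed in the previous period outrank all others at every school. The second condition is the one used by \cite{amieva2024}. It depends on the reports, and the first is its report-independent counterpart. Our next example satisfies both.

\begin{example}\label{ex2}
There are two periods and $m\geq3$ schools. Teacher $h$ is present in period $1$, and teachers $i$ and $\ell$ are present in both periods. Schools $a$ and $o$ have quota one and priorities
$$>_a:\ h,i,\ell\qquad\qquad >_o:\ i,\ell,h.$$
Every other school has quota three and ranks $i$ first. Let $f$ be one of them. The true list of $i$ is $a,f$.

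Suppose that $h$ lists $o,a$ and $\ell$ lists $a,o$. The only stable matching in period $1$ sends $h$ to $a$, $\ell$ to $o$, and $i$ to $f$. Efficiency requires $h$ and $\ell$ to exchange positions. This does not affect $i$ in period $1$, but it gives $\ell$ tenure at $a$, and $i$ does not obtain $a$ when $h$ retires. If $i$ lists $a,o$ instead, then $\ell$ has nothing to offer $h$, and $i$ receives $a$ in period $2$ at every profile. \hfill$\Diamond$
\end{example}

\begin{theorem}\label{t2}
Let $1\leq k\leq m$ and consider mechanisms on $\mathcal D_k$.
\begin{enumerate}[(i)]
\item If priorities respect seniority, every dynamically stable mechanism is NOM.
\item Let $m\geq3$. In the environment of Example \ref{ex2}, listing $a,o$ instead of $a,f$ is an obvious dynamic manipulation of every efficient dynamically stable-dominating mechanism, and of $TREADA$ when all teachers consent. The priorities respect seniority, and they are lexicographic by tenure along every history that these mechanisms generate under either report of $i$.
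\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{proofs}.
\end{proof}

Part (i) recovers, for every workload, the conclusion of Theorem 6 of \cite{amieva2024} for dynamically stable mechanisms. Part (ii) shows that the conclusion does not extend to all the mechanisms that dominate them. Their proof makes this extension through the static principle that an improvement upon a stable NOM mechanism is again NOM. The principle fails here because an improvement today changes who has tenure tomorrow.

\section{Recognizing the environments without obvious manipulations}\label{complexity}

For $k\leq m-2$, some restriction on the environment is unavoidable, and seniority is a strong one. We now ask for the weakest restriction when each teacher holds at most one position.

The class $\Pi_2^p$ consists of the problems of the form ``for every $u$ there is $v$ such that $P(u,v)$'', where $u$ and $v$ have polynomial length and $P$ can be checked in polynomial time. It contains both NP and coNP.

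\begin{theorem}\label{t3}
Consider mechanisms on $\mathcal D_1$.
\begin{enumerate}[(i)]
\item In every environment with at most three periods, the $TRDA$ mechanism is NOM.
\item Given an environment with four periods and unit quotas, deciding whether the $TRDA$ mechanism is NOM is $\Pi_2^p$-complete. Deciding whether some dynamically stable mechanism is NOM is $\Pi_2^p$-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{proofs}.
\end{proof}

By part (i), the four periods of Example \ref{ex1} are necessary. To interpret part (ii), suppose that $TRDA$ were obviously dynamically manipulable exactly when the environment contains a forbidden pattern, such as a cycle. Allow the pattern to have any polynomial size, as long as it can be verified in polynomial time once it is exhibited. Then the problem in part (ii) would belong to coNP, which would imply $\mathrm{NP}=\mathrm{coNP}$.

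\section{Final remarks}\label{final}

In static problems without contracts, dominating a stable matching is enough to prevent obvious manipulations. With tenure, this guarantee is lost in two ways. A bound on workloads allows a teacher to obstruct the moves that would keep her out, and no dynamically stable-dominating mechanism can prevent this in all environments. Efficiency allows a rival with lower priority to acquire tenure by exchange, and seniority does not prevent this.

Our results assume that the initial matching is empty and that a teacher knows the environment but nothing about the other reports. An entrant who observes the current matching can rule out some profiles, and our positive results do not cover her. We also leave open whether three periods are always safe when $2\leq k\leq m-2$.

\appendix
\section{Appendix}\label{proofs}

We begin with some standard facts about desired schools.

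\begin{lemma}\label{desire}
Let $X$ and $Y$ be individually rational for $j$.
\begin{enumerate}[(i)]
\item $C_j(S\setminus D_j(X))=X$. Hence every set that $j$ strictly prefers to $X$ meets $D_j(X)$.
\item $Y\succeq_j^BX$ if and only if $X\cap D_j(Y)=\emptyset$. In that case, $D_j(Y)\subseteq D_j(X)$ and $Y\setminus X\subseteq D_j(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By substitutability, a school outside $X$ that is chosen from $S\setminus D_j(X)$ would belong to $D_j(X)$. So the best subset of $S\setminus D_j(X)$ is contained in $X$, and it equals $C_j(X)=X$.

(ii) If $X\cap D_j(Y)=\emptyset$, then $X\cup Y\subseteq S\setminus D_j(Y)$, and (i) gives $C_j(X\cup Y)=Y$. Conversely, let $C_j(X\cup Y)=Y$. For $s\in X$ we have $C_j(Y\cup\{s\})=Y$, so $s\notin D_j(Y)$. For $s\in(Y\cup D_j(Y))\setminus X$ we have $s\in C_j(Y\cup\{s\})=C_j(X\cup Y\cup\{s\})$, so $s\in D_j(X)$ by substitutability.
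\end{proof}

It follows that every dynamically stable history has the following property.
\begin{enumerate}
\item[(M)] A teacher who desires a school in some period desires it in all earlier periods of her career. A teacher who holds a school in some period holds or desires it in all earlier periods of her career.
\end{enumerate}

The first two parts of the next lemma are due to \cite{amieva2024}. We include the short argument.

\begin{lemma}\label{da}
Fix an individually rational matching $\mu^{t-1}$.
\begin{enumerate}[(i)]
\item An individually rational matching is dynamically stable if and only if it is stable for the derived priorities, that is, whenever $j$ desires $s$, the school is full and all its teachers precede $j$ in $\gg_s^t$.
\item The outcome $\mu^t$ of $TRDA$ is dynamically stable, and $\mu^t(j)\succeq_j^B\lambda(j)$ for each $j$ and each dynamically stable $\lambda$.
\item School $s$ rejects $j$ during the run if and only if $j$ desires $s$ at the outcome.
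\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{desire}, (R) says that nobody desires a school that she held at $\mu^{t-1}$. Stability for the derived priorities implies this, since fewer than $q_s$ teachers precede a previous holder of $s$. Given (R), stability for the derived priorities is the same as (N). This proves (i). Part (ii) follows because, with substitutable preferences, teacher-proposing deferred acceptance yields a stable matching that every teacher weakly Blair-prefers to every stable matching \citep{roth1984}.

For (iii), let $X$ be the set of schools that never reject $j$, so that $\mu^t(j)=C_j(X)$. She desires no school in $X$. If $s\notin X$, she chose $s$ from a superset of $X\cup\{s\}$, so she desires $s$ by substitutability.
\end{proof}

All our positive results use the following criterion.

\begin{lemma}\label{criterion}
Let $\varphi$ be dynamically stable. Suppose that for each profile $\succ$, each teacher $i$, and each period $t$ of her career, there are reports of the other teachers in $\mathcal D_k$ under which, whatever $i$ reports, she receives no school of $U=D_i(\varphi_i^t(\succ))$ in period $t$. Then $\varphi$ is NOM.
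\end{lemma}
\begin{proof}
Apply the hypothesis to a profile at which $i$ receives her worst truthful outcome $X$ in period $t$. The option set of every report contains a set disjoint from $D_i(X)$, and by Lemma \ref{desire}(i) this set is not better than $X$. So the worst case cannot be improved. If all other teachers list nothing, then $i$ desires nothing by (N), and she receives $C_i(S)$ when truthful. So the best case cannot be improved.
\end{proof}

The next three lemmata supply such reports.

\begin{lemma}\label{cover}
Consider a dynamically stable history, a school $s$, and a period $t$ in the career of $i$. Suppose that in each period from $e_i$ to $t$ there are $q_s$ other teachers present who have fixed demands containing $s$, and that each of them outranks $i$ at $s$ or holds $s$ in period $e_i-1$. Then $i$ does not hold $s$ in any period up to $t$.
\end{lemma}
\begin{proof}
Otherwise, consider the first period in which $i$ holds $s$. She is a newcomer, and one of the $q_s$ teachers does not hold $s$ and therefore desires it. By (M), this teacher did not hold $s$ in period $e_i-1$. So she outranks $i$, contradicting (N).
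\end{proof}

\begin{lemma}\label{freeze}
Let $\mu$ be a dynamically stable history and $U=D_i(\mu^t(i))$. For $j\neq i$, let $H_j$ be the set of schools in $U$ that $j$ holds in some period from $e_i$ to $t$. If each $j\neq i$ has fixed demand $H_j$, then, whatever $i$ reports, no dynamically stable history gives her a school of $U$ in period $t$.
\end{lemma}
\begin{proof}
Fix $s\in U$. Let $A=\{j:s\in H_j\}$, and let $L$ be the set of members of $A$ whom $i$ outranks at $s$. By (M), $i$ desires $s$ at $\mu^\tau$ for $e_i\leq\tau\leq t$, so $\mu^\tau(s)$ consists of $q_s$ members of $A$. By Lemma \ref{cover}, it suffices to show that every member of $L$ holds $s$ in period $e_i-1$ of the new history.

Assume that $L\neq\emptyset$. By (N), no member of $L$ is a newcomer to $s$ in $\mu$ between $e_i$ and $t$. Hence $L\subseteq\mu^{e_i-1}(s)$. Let $r$ be the last period before $e_i$ in which a member of $L$ is a newcomer to $s$. Then $L\subseteq\mu^r(s)$. A teacher $h\in A\setminus L$ who is present in period $r$ holds $s$ later, so she holds or desires it at $\mu^r$. She cannot desire it, since she outranks $i$ and hence a newcomer. Thus all the members of $A$ present in period $r$ belong to $\mu^r(s)$, and there are at most $q_s$ of them.

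Under the new reports, these are the only teachers present in period $r$ who accept $s$. By (N) they all hold it, and by (M) they keep it until they retire. They include the members of $L$.
\end{proof}

A set $H_j$ may have more than $k$ elements, in which case these reports are not in $\mathcal D_k$. For $TRDA$ there is a second construction, in which the rivals withdraw the applications that $i$ would block, directly or indirectly.

Let $\mu$ be a history of $TRDA$ and let $U=D_i(\mu^t(i))$. For $s\in U$, let $Z_s$ be the smallest set of teachers that contains $i$ and is closed under the following rule: if $g\in Z_s$, $g>_sj$, and $g$ and $j$ both desire $s$ at $\mu^\tau$ for some $\tau\leq t$, then $j\in Z_s$. No member of $Z_s$ outranks $i$ at $s$. For $j\neq i$, put
$$B_j=\{s\in U:\ j\notin Z_s\text{ and }j\text{ holds or desires }s\text{ at }\mu^{e_j}\}.$$
The \textbf{reduced report} of $j$ moves all sets not contained in $B_j$ below $\emptyset$. Its choice function is $X\mapsto C_j(X\cap B_j)$, so it belongs to $\mathcal D_k$ if the original report does. Below, ``desires at $\mu^\tau$'' always refers to the original reports.

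\begin{lemma}\label{reduce}
Let $\nu$ be the history of $TRDA$ under the reduced reports and any report of $i$, and let $1\leq\tau\leq t$.
\begin{enumerate}[(i)]
\item For $s\in U$, no member of $Z_s$ holds $s$ at $\mu^\tau$. Hence $\mu^\tau(j)\cap U\subseteq B_j$ for each $j\neq i$.
\item If $\nu^{\tau-1}(s)=\mu^{\tau-1}(s)$ for each $s\in U$, then no teacher holds at $\nu^\tau$ a school of $U$ that she desires at $\mu^\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We claim that, for each $j\in Z_s$ and each period from $e_j$ to $t$, either $j$ or a teacher who outranks her desires $s$ in $\mu$. For $j=i$ this is (M). Suppose that it holds for $g$, and that $j$ is added because of $g$ and a period $\tau_0$. Up to $\tau_0$, teacher $j$ herself desires $s$. From $\tau_0$ on, the claim for $g$ applies, since $g>_sj$. This proves the claim. By (N), $j$ is never a newcomer to $s$ up to period $t$, so she does not hold it. The last assertion now follows from (M).

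(ii) Suppose not, and consider the original run in period $\tau$. By Lemma \ref{da}(iii), there is a first step at which some $s\in U$ rejects some $j\in\nu^\tau(s)$. At this step $s$ retains $q_s$ teachers who precede $j$ in its derived priority, which is the same in both histories. One of them, say $g$, is not in $\nu^\tau(s)$.

\noindent\textbf{Case 1: $\boldsymbol{g\notin Z_s}$.} Then $g\neq i$. Since $g$ proposes to $s$, she holds or desires it at $\mu^\tau$, and so $s\in B_g$ by (M). We have $\nu^\tau(g)\subseteq B_g\subseteq U$, so no school of $\nu^\tau(g)$ has rejected $g$ at an earlier step. By substitutability, $s\in C_g(\nu^\tau(g)\cup\{s\})$. Thus $g$ desires $s$ at $\nu^\tau$ under her reduced report. Since she precedes $j$, this contradicts the stability of $\nu^\tau$.

\noindent\textbf{Case 2: $\boldsymbol{g\in Z_s}$.} By (i), $s$ eventually rejects $g$. So $g$ and $j$ both desire $s$ at $\mu^\tau$. By (M), neither belongs to $\mu^{\tau-1}(s)$, and hence $g>_sj$. It follows that $j\in Z_s$ and $j\neq i$. Then $s\notin B_j$, contradicting $s\in\nu^\tau(j)$.
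\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(i) Every fixed demand belongs to $\mathcal D_m$, so Lemmata \ref{criterion} and \ref{freeze} give the result.

(ii) We verify the hypothesis of Lemma \ref{criterion}. Let $\mu$ be a history of $TRDA$ and $U=D_i(\mu^t(i))$. If $|U|\leq m-1$, the reports in Lemma \ref{freeze} belong to $\mathcal D_{m-1}$. Otherwise $U=S$, and by (M), $i$ is unassigned and desires every school from $e_i$ to $t$. Let $\nu$ be as in Lemma \ref{reduce}. We show by induction that $\nu^\tau=\mu^\tau$ for $\tau\leq t$.

Suppose that $\nu^{\tau-1}=\mu^{\tau-1}$. By Lemma \ref{reduce}(i), $\mu^\tau$ is individually rational under the new reports, and every school that a teacher now desires at it was also desired under her original report. So $\mu^\tau$ remains dynamically stable, and each teacher $j$ weakly Blair-prefers $\nu^\tau(j)$ to $\mu^\tau(j)$ under her new report. By Lemma \ref{desire}(ii), she desires every school of $\nu^\tau(j)\setminus\mu^\tau(j)$ at $\mu^\tau$. By Lemma \ref{reduce}(ii), there is no such school. Then $\nu^\tau(j)$ is her choice from $\mu^\tau(j)$, which is $\mu^\tau(j)$. In particular, $\nu^t(i)=\emptyset$.

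(iii) Add to Example \ref{ex1} a set $E$ of $k-1$ schools with quota three that rank $i$ last, and $m-k-2$ schools with quota four. Exactly four teachers are present in each period, so nobody desires a school with quota four at a dynamically stable matching. The true preference of $i$ lists the schools of $E$, then $a$, then $b$. Her misreport appends $o$ to this list. Let $\mu$ be a dynamically stable-dominating history, with matchings $\lambda^t$ as in the definition.

\medskip
\noindent\textbf{Claim 1: Under truth-telling, there is a profile at which $\boldsymbol i$ is never employed.}
Let each $j\neq i$ choose all the available schools of $E$, together with the first available school of her list in Example \ref{ex1}. This choice function is induced by a preference in $\mathcal D_k$: rank the sets that can be chosen by a generic positive additive utility consistent with the list, and put all other sets below $\emptyset$. We show by induction that, at both $\lambda^t$ and $\mu^t$, the three teachers other than $i$ fill every school of $E$, and $a,b,o$ are assigned as in \eqref{table}.

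Consider $\lambda^t$. By (N), $i$ cannot be a newcomer to a school of $E$, and so the other three teachers hold all of $E$. In period $1$, $j_1$ holds $o$ because she outranks $j_2$, the only other teacher who accepts it. Then $j_2$ holds $a$ and $j_3$ holds $b$, since they come first there. In period $2$, $j_3$ keeps $b$, $j_2$ takes $o$, and $j_4$ takes $a$. In period $3$, $j_4$ keeps $a$ and $j_5$ takes $b$. In period $4$, $j_5$ takes $a$ and $j_6$ takes $b$. Each ``keeps'' follows from (R). Each ``takes'' follows from (N), since otherwise the teacher would desire a school that is empty or has $i$ as a newcomer.

By Lemma \ref{desire}(i), a teacher whose set at $\mu^t$ differs from her set at $\lambda^t$ receives a school that she desires at $\lambda^t$. Apart from $i$, the only teachers who desire a school are $j_2$ in period $1$ and $j_5$ in period $3$. Those schools are held by $j_1$ and $j_4$, who desire nothing and so keep them. Hence all teachers other than $i$ keep their sets. The schools that $i$ desires remain full, and $\mu^t=\lambda^t$.

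\medskip
\noindent\textbf{Claim 2: Under the misreport, $\boldsymbol i$ holds a school of $\boldsymbol{E\cup\{a,b\}}$ in period $\boldsymbol 4$ at every profile.}
Suppose not. According to her report, the assignment of $i$ weakly improves along $\lambda^1,\mu^1,\dots,\lambda^4,\mu^4$. She cannot desire $o$ at $\lambda^1$, because she comes first there. So she holds exactly $o$ at all eight matchings, and she desires every school of $E\cup\{a,b\}$.

These schools are therefore full at each $\lambda^t$. Each teacher $j\neq i$ present in period $t$ holds all of $E$ at $\lambda^t$, and hence at most one further school. She can desire only $a$, $b$, or $o$. By Lemma \ref{desire}(i):
\begin{enumerate}
\item[$(*)$] If $j$ holds one of $a,b$ at $\lambda^t$, $Y\succeq_j\lambda^t(j)$, and $o\notin Y$, then either $Y=\lambda^t(j)$, or $Y$ contains the other of $a,b$ and $j$ desires that school at $\lambda^t$.
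\end{enumerate}
By (N), $j_2$ holds $a$ and $j_3$ holds $b$ at $\lambda^1$. Both are weakly better off at $\mu^2$, so by $(*)$ each of them holds $a$ or $b$ at $\mu^2$. Both then retire. The holders of $a$ and $b$ at $\lambda^3$ are thus newcomers and must outrank $i$. Hence $j_5$ holds $b$, and since she cannot hold both schools, $j_4$ holds $a$.

As $j_5>_aj_4$, teacher $j_5$ does not desire $a$ at $\lambda^3$. By $(*)$, $\mu^3(j_5)=\lambda^3(j_5)$, and by $(*)$ again, $j_4$ holds $a$ at $\mu^3$. She then retires. So the holder of $a$ at $\lambda^4$ is a newcomer who outranks $i$, and the only candidate is $j_5$. But $j_5$ neither holds nor desires $a$ at $\mu^3$. This contradicts (R) and Lemma \ref{desire}(ii).

\medskip
By Claims 1 and 2, the misreport strictly improves the worst case in period $4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(i) Let $\mu$ be a dynamically stable history, let $i$ desire $s$ at $\mu^t$, and let $j\in\mu^t(s)$. If $j$ first obtained $s$ in period $e_i$ or later, she outranks $i$ by (M) and (N). Otherwise she outranks $i$ by seniority. In either case, seniority then implies $e_j\leq e_i$, so $j$ is present from $e_i$ to $t$. Give each $j\neq i$ present in period $t$ the fixed demand $\mu^t(j)$, which has at most $k$ schools, and let the remaining teachers list nothing. Lemmata \ref{cover} and \ref{criterion} give the result.

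(ii) Let $\mu$ be a dynamically stable-dominating history, with matchings $\lambda^1$ and $\lambda^2$. Nobody desires a school with quota three at these two matchings, and $i$ does not desire $o$ at $\lambda^1$. So under either report, $i$ is employed at $\lambda^1$ and at $\mu^1$. Since $i$ outranks $\ell$ everywhere, the priorities are lexicographic by tenure along $\mu$. They respect seniority because all teachers enter together.

Let $i$ list $a,o$, and suppose that $\mu^2(i)\neq\{a\}$. Then she holds $o$ and desires $a$ at $\lambda^1$, $\mu^1$, and $\lambda^2$. By (N), $h$ holds $a$ at $\lambda^1$. The only school that $h$ can desire there is $o$, so $\mu^1(h)=\lambda^1(h)$ by Lemma \ref{desire}(i). The holder of $a$ at $\lambda^2$ is then a newcomer who outranks $i$, and there is no such teacher. Hence the option set of the misreport in period $2$ is $\{\{a\}\}$.

Now let $i$ list $a,f$, let $h$ list $o,a$, and let $\ell$ list $a,o$. At $\lambda^1$, teacher $h$ holds $a$ or $o$, since she comes first at $a$. If she held $o$, then $\ell$ could not desire $o$ and would hold $a$, violating (N) for $i$. So $h$ holds $a$, $\ell$ holds $o$, and $i$ holds $f$. The only other individually rational matching that weakly Pareto-dominates $\lambda^1$ exchanges the positions of $h$ and $\ell$. It also dominates $\lambda^1$ in Blair's order, so an efficient mechanism selects it. Then $\ell$ keeps her first choice $a$ in period $2$, and the worst truthful outcome of $i$ is worse than $\{a\}$.

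It remains to consider $TREADA$. It repeatedly deletes from the reports certain applications that were rejected in the last run, and then runs deferred acceptance again. Each deletion leaves the last outcome stable for the derived priorities, so each run weakly improves on the previous one. Hence $TREADA$ is dynamically stable-dominating. With full consent, the deleted applications are those of the last interrupters, that is, of teachers rejected by a school that rejected someone else at an earlier step while it retained them. At the profile above, $a$ rejects $\ell$, then $o$ rejects $h$, and then $a$ rejects $i$. The only interrupter is $i$, at $a$. Once that application is deleted, $h$ receives $o$ and $\ell$ receives $a$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(i)]
We verify the hypothesis of Lemma \ref{criterion}. Let $\mu$ be a history of $TRDA$, let $t\leq3$, and let $U=D_i(\mu^t(i))$. If $e_i=t$, each set $H_j$ in Lemma \ref{freeze} has at most one element, and we are done. So let $e_i<t$, and let $\nu$ be as in Lemma \ref{reduce}. Nobody but $i$ accepts a school outside $U$, so she is never rejected by such a school. Cutting her list just before the first such school does not change the runs at the schools of $U$. We may therefore assume that she lists only schools of $U$. Let $\bar\mu^\tau$ be $\mu^\tau$ with all assignments outside $U$ removed.

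Under the new reports, $\bar\mu^1$ is individually rational, and a teacher who desires a school at $\bar\mu^1$ desired it at $\mu^1$. So $\bar\mu^1$ is stable, and everyone weakly prefers $\nu^1$ to it. By Lemma \ref{reduce}(ii), nobody is strictly better off, and thus $\nu^1=\bar\mu^1$. Applying Lemma \ref{reduce}(ii) again, we obtain:
\begin{enumerate}
\item[$(**)$] No teacher holds at $\nu^2$ a school that she desires at $\mu^2$.
\end{enumerate}
This settles the case $t=2$.

Let $t=3$. Change the report of each teacher who enters in period $3$, so that she lists only her school at $\bar\mu^3$, if she has one. This does not affect $\nu^1$ or $\nu^2$. Consider the static problem of period $3$ with priorities derived from $\nu^2$. For the moment, cut the list of each earlier entrant $j\neq i$ down to the schools that she holds or desires at $\mu^3$. These form an initial segment of her list.

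We claim that $\bar\mu^3$ is stable in this problem. It is individually rational by Lemma \ref{reduce}(i). Suppose that $j$ desires $s$ at it. Then $e_j\leq2$ and $j$ desires $s$ at $\mu^3$, and hence at $\mu^2$. So $s$ is full at $\bar\mu^3$, and $j\notin\nu^2(s)$ by $(**)$. Let $g\in\mu^3(s)$. If $g>_sj$, then $g$ precedes $j$ in the derived priority. Otherwise, by (N), $g$ is not a newcomer to $s$ in period $2$ or $3$ of $\mu$, so she holds $s$ at $\mu^2$, $\mu^1$, and $\nu^1$. At $\nu^2$ she is no worse off, by (R), and no better off, by $(**)$. So $g\in\nu^2(s)$, and again $g$ precedes $j$. This proves the claim.

When each teacher holds at most one position, the same teachers are unassigned at all stable matchings \citep{gale1985}. Hence, with the shortened lists, deferred acceptance rejects $i$ from every school she lists. Moreover, the outcome of deferred acceptance does not depend on the order of the proposals \citep{dubins1981}. With the lists restored, we may therefore make all the proposals of that run first. It follows that $\nu^3(i)=\emptyset$.
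\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(ii)]
As in Lemma \ref{criterion}, the best case can never be improved. So $TRDA$ is NOM if and only if, for every teacher, period, true preference, misreport, and profile of the others, there is a second profile at which the misreport does no better than truth-telling does at the first. Only the rankings of single schools and of $\emptyset$ matter, and $TRDA$ runs in polynomial time. Hence the problem is in $\Pi_2^p$.

For hardness, we use the following $\Pi_2^p$-complete problem \citep{stockmeyer1976,wrathall1976}. Given a formula $\Phi(x,y)$ in conjunctive normal form, decide whether for every assignment of $x=(x_1,\dots,x_p)$ there is an assignment of $y$ that satisfies $\Phi$. We construct, in polynomial time, an environment in which every dynamically stable mechanism is NOM if the answer is yes, and none is if the answer is no.

\medskip
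\noindent\textbf{The environment.} Add a variable $z$. From now on, the \emph{clauses} are $c\vee z$ for each clause $c$ of $\Phi$, the unit clauses $(x_u)$ and $(\neg x_u)$ for each $u\leq p$, and $(\neg z)$. All quotas are one. We keep the schools $a,b,o$ and the teachers $i,j_1,\dots,j_6$ of Example \ref{ex1}, with their careers, and add the following.
\begin{itemize}
\item Each clause is a school, and the clause $(\neg z)$ is the school $a$. Each clause $c\vee z$ has its own \emph{caretaker}. Each pair $(x_u),(\neg x_u)$ shares one caretaker. Caretakers are present in periods 1--3.
\item Each variable $v$, including $z$, has a ring of $2n$ schools labeled alternately $v$ and $\neg v$, where $n\geq2$ is at least the number of clauses.\footnote{The ring adapts the truth-setting device in the standard reduction to three-dimensional matching \citep{garey1979}.} Between each two adjacent schools we place a teacher, called a neighbor of both. These teachers are alternately \emph{long}, present in periods 1--4, and \emph{short}, present in periods 1--3.
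\item Each ring school has a \emph{reserve} teacher, present in period $4$ only, who carries its label. For each clause and each of its literals, we attach to the clause a reserve with that label. No reserve is attached to two clauses.
\item Each school $s$ has a \emph{guard} $d_s$, present in periods 1--4.
\end{itemize}
The priorities begin as follows.
\begin{center}
\begin{tabular}{l|l}
ring school $s$ & long neighbor, short neighbor, reserve of $s$, $i$, $d_s$\\
clause school $s\neq a$ & caretaker, attached reserves, $i$, $d_s$\\
$a$ & $j_2$, $j_5$, $j_4$, attached reserve, $i$, $d_a$\\
$b$ & $j_3$, $j_5$, $j_6$, $i$, $d_b$\\
$o$ & $i$, $d_o$
\end{tabular}
\end{center}
The priority of $o$ ends with $j_1,j_2$, and every other priority ends with $j_1$. The remaining positions are arbitrary.

A truth assignment $\alpha$ of all the variables determines \emph{standard reports} for the added teachers. A long teacher lists only her adjacent school with a true label, and a short teacher only her adjacent school with a false label. A reserve with a false label lists only her ring school. A reserve with a true label lists only the clause to which she is attached, if any. The caretaker of $c\vee z$ lists that school, and a shared caretaker lists only her true unit clause. Guards list nothing. By Lemma \ref{cover}, these reports keep $i$ out of every ring school and of every clause school other than $a$ that is true at $\alpha$.

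\medskip
\noindent\textbf{Case 1: The answer is yes.} We verify the hypothesis of Lemma \ref{criterion} for every teacher.

Let $U$ be the set of schools that $i$ desires in some period of a dynamically stable history. By (M) and (N), each of them is held in period $1$ by a teacher who outranks $i$. So $o\notin U$. Also, $U$ never contains both $(x_u)$ and $(\neg x_u)$, since their caretaker can hold only one school. Choose $\alpha$ that satisfies $\Phi$ and the unit clauses in $U$, with $z$ false. Take the standard reports, let $j_2$ and $j_4$ list only $a$, let $j_3$ and $j_5$ list only $b$, and let $j_1$ and $j_6$ list nothing. The reserve attached to $a$ has a true label, so she lists $a$. Hence Lemma \ref{cover} applies to $a$ and $b$ as well, and $i$ is kept out of $U$.

For a teacher who enters after period $1$, let each guard list only her own school and let everyone else list nothing. The guards fill all the schools in period $1$ and keep them.

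Finally, let $g\neq i$ enter in period $1$. By (M) and (N), she never desires a school at which she comes first. To each other school $s$ we assign a teacher: $i$ if $g=d_s$, the long neighbor of $s$ if $g$ is its short neighbor, and $d_s$ otherwise. These teachers are distinct because $n\geq2$. Each is present in all periods and outranks $g$ at her assigned school. Let each list only that school, and apply Lemma \ref{cover}.

\medskip
\noindent\textbf{Case 2: The answer is no.} Choose $x^*$ such that $\Phi(x^*,y)$ is unsatisfiable. Let $U$ consist of all schools except $o$ and those clauses $(x_u)$, $(\neg x_u)$ that are false at $x^*$. The true preference of $i$ lists $U$ in any order, and her misreport appends $o$.

Let $i$ be truthful. Take the standard reports for an assignment with $x=x^*$ and $z$ true, and let $j_1,\dots,j_6$ use the lists of Example \ref{ex1}. No added teacher accepts $a$, $b$, or $o$. By the argument of Claim 1 in the proof of Theorem \ref{t1}, these three schools are assigned as in \eqref{table}. The standard reports keep $i$ out of the rest of $U$. So she is unassigned in period $4$.

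Now let $i$ misreport. We show that she holds a school of $U$ in period $4$ of every dynamically stable history, so that the misreport is an obvious dynamic manipulation. Suppose not. Then she holds $o$ and desires all of $U$ in every period. By (N), each school of $U$ is always held by a teacher who outranks her. In particular, $j_2$ holds $a$ in period $1$.

\noindent\textbf{Step 1: $\boldsymbol{j_4}$ does not hold $\boldsymbol a$ in period $\boldsymbol 2$.} Suppose that she does, and put $g_0=j_2$ and $s_0=a$. Assume that $g_r$ holds $s_r$ in period $1$ but not in period $2$. If she is present in period $2$, then by (R) she holds a school $s_{r+1}$ that she desired in period $1$. That school was full in period $1$. Its holder $g_{r+1}$ does not hold it in period $2$, and we continue.

No school repeats in this sequence. For $r\geq1$, the period-2 holder of $s_r$ is the period-1 holder of $s_{r-1}$, so $s_r$ determines $s_{r-1}$. Also, $s_r\neq s_0$, since $j_4$ is absent in period $1$. The sequence therefore ends with a teacher $g_r$, $r\geq1$, who retires after period $1$. This must be $j_1$. Since $i$ holds $o$, we have $s_r\neq o$, and so $j_1$ comes last at $s_r$. But $g_{r-1}$ desires $s_r$ in period $1$, contradicting (N).

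\noindent\textbf{Step 2: In period $\boldsymbol 4$, each clause school in $\boldsymbol U$ is held by a reserve attached to it.} For clause schools other than $a$, no other teacher present outranks $i$. Consider $a$. In period $3$, $b$ must be held by $j_5$, and hence $a$ by $j_4$, who is a newcomer by Step 1. Since $j_5>_aj_4$, teacher $j_5$ neither holds nor desires $a$ in period $3$. By (M), she does not hold it in period $4$. Only the attached reserve remains.

\noindent\textbf{Step 3: The rings define a satisfying assignment.} In period $1$, the $2n$ schools of a ring are held by its $2n$ teachers, each at an adjacent school. Either all of them hold their clockwise school or all hold their counterclockwise school. So the long teachers hold exactly the schools with one of the two labels. Declare that label true. A long teacher comes first at her other adjacent school, so she does not desire it in period $1$, and by (M) she never holds it. In period $4$ the short teachers have retired, and hence each ring school with a false label is held by its own reserve.

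The reserves in Step 2 therefore have true labels, and every clause in $U$ is true. Thus $z$ is false, $x=x^*$, and $\Phi$ is satisfied. This contradicts the choice of $x^*$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Amieva et~al.(2024)]{amieva2024}
\textsc{Amieva, A., A.~G. Bonifacio, and P.~Neme} (2024): ``Mechanisms for a dynamic many-to-many school choice problem,'' arXiv:2411.07851. Numbering refers to the version of May 2025.

\bibitem[Arribillaga et~al.(2026)]{arribillaga2026}
\textsc{Arribillaga, R.~P., B.~Millan, and E.~Pepa Risma} (2026): ``Contractual structure and obvious manipulation in many-to-many matching,'' arXiv:2611.17029.

\bibitem[Arribillaga and Pepa Risma(2025)]{arribillaga2025}
\textsc{Arribillaga, R.~P. and E.~Pepa Risma} (2025): ``Obvious manipulations in matching with and without contracts,'' \emph{Games and Economic Behavior}, 151, 70--81.

\bibitem[Blair(1988)]{blair1988}
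\textsc{Blair, C.} (1988): ``The lattice structure of the set of stable matchings with multiple partners,'' \emph{Mathematics of Operations Research}, 13, 619--628.

\bibitem[Dubins and Freedman(1981)]{dubins1981}
\textsc{Dubins, L.~E. and D.~A. Freedman} (1981): ``Machiavelli and the Gale--Shapley algorithm,'' \emph{American Mathematical Monthly}, 88, 485--494.

\bibitem[Ergin(2002)]{ergin2002}
\textsc{Ergin, H.} (2002): ``Efficient resource allocation on the basis of priorities,'' \emph{Econometrica}, 70, 2489--2497.

\bibitem[Gale and Sotomayor(1985)]{gale1985}
\textsc{Gale, D. and M.~Sotomayor} (1985): ``Some remarks on the stable matching problem,'' \emph{Discrete Applied Mathematics}, 11, 223--232.

\bibitem[Garey and Johnson(1979)]{garey1979}
\textsc{Garey, M.~R. and D.~S. Johnson} (1979): \emph{Computers and Intractability}, W.~H. Freeman.

\bibitem[Kennes et~al.(2014)]{kennes2014}
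\textsc{Kennes, J., D.~Monte, and N.~Tumennasan} (2014): ``The day care assignment: A dynamic matching problem,'' \emph{American Economic Journal: Microeconomics}, 6(4), 362--406.

\bibitem[Kesten(2010)]{kesten2010}
\textsc{Kesten, O.} (2010): ``School choice with consent,'' \emph{Quarterly Journal of Economics}, 125, 1297--1348.

\bibitem[Pereyra(2013)]{pereyra2013}
\textsc{Pereyra, J.~S.} (2013): ``A dynamic school choice model,'' \emph{Games and Economic Behavior}, 80, 100--114.

\bibitem[Romero-Medina and Triossi(2021)]{romero2021}
\textsc{Romero-Medina, A. and M.~Triossi} (2021): ``Two-sided strategy-proofness in many-to-many matching markets,'' \emph{International Journal of Game Theory}, 50, 105--118.

\bibitem[Roth(1984)]{roth1984}
\textsc{Roth, A.} (1984): ``Stability and polarization of interests in job matching,'' \emph{Econometrica}, 52, 47--57.

\bibitem[Stockmeyer(1976)]{stockmeyer1976}
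\textsc{Stockmeyer, L.~J.} (1976): ``The polynomial-time hierarchy,'' \emph{Theoretical Computer Science}, 3, 1--22.

\bibitem[Troyan and Morrill(2020)]{troyan2020}
\textsc{Troyan, P. and T.~Morrill} (2020): ``Obvious manipulations,'' \emph{Journal of Economic Theory}, 185, 104970.

\bibitem[Wrathall(1976)]{wrathall1976}
\textsc{Wrathall, C.} (1976): ``Complete sets and the polynomial-time hierarchy,'' \emph{Theoretical Computer Science}, 3, 23--33.

\end{thebibliography}
\end{document}
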